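# A short convergence proof for the lopsided Hermitian and skew-Hermitian splitting method for positive-definite linear systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider the lopsided Hermitian/skew-Hermitian splitting (LHSS) iteration, with a real parameter $\alpha\neq0$, for a matrix whose Hermitian part is positive definite. We give a short proof of the spectral radius bound of Li, Huang and Liu and determine exactly when this bound is less than one. The argument uses one Pythagorean identity and the monotonicity of one scalar function, and it treats both signs of $\alpha$ together. For $\alpha>0$ it recovers their convergence theorem in full. For $\alpha<0$ their bound holds, but their convergence ranges are false in general. We give the corrected range and $2\times2$ counterexamples.

KEY WORDS: positive-definite matrix; lopsided splitting; iteration; contraction; convergence range

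## 1. INTRODUCTION

Consider the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n \tag{1}$$

and write $A=H+S$, with $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. We assume that $H$ is positive definite. Then $\operatorname{Re}x^*Ax=x^*Hx>0$ for $x\ne0$, so (1) has a unique solution $x_*$. Throughout, $\|\cdot\|$ is the 2-norm, $\lambda_1\ge\dots\ge\lambda_n>0$ are the eigenvalues of $H$, and $\sigma=\|S\|$ is the largest singular value of $S$.

The HSS method of Bai *et al.* [1] solves (1) by alternating between the matrices $\alpha I+H$ and $\alpha I+S$. Li *et al.* [2] removed the first shift and obtained the following scheme.

*The LHSS iteration method*: Fix a real $\alpha\ne0$ and a starting vector $x^{(0)}$, and for $k\geq0$ solve

$$
\begin{aligned}
Hx^{(k+1/2)}&=-Sx^{(k)}+b\\
(\alpha I+S)x^{(k+1)}&=(\alpha I-H)x^{(k+1/2)}+b
\end{aligned}\tag{2}
$$

To describe their main result, put

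$$\delta(\alpha)=\frac{\sigma}{\sqrt{\alpha^2+\sigma^2}}\,\max_i\left|1-\frac{\alpha}{\lambda_i}\right|,\qquad c(\lambda)=\frac{2\lambda\sigma^2}{\sigma^2-\lambda^2}\quad(\lambda\ne\sigma) \tag{3}$$

Theorem 2.2 of [2] identifies the iteration matrix of (2) and bounds its spectral radius by $\delta(\alpha)$. Its three cases, regrouped by the sign of $\alpha$, assert that $\delta(\alpha)<1$, and hence that (2) converges, under either of the following conditions:

- **(P)** $\sigma\le\lambda_n$ and $\alpha>0$, or $\sigma>\lambda_n$ and $0<\alpha<c(\lambda_n)$;
- **(N)** $\sigma<\lambda_1$ and $\alpha<c(\lambda_1)$.

The shortest earlier proof known to us is that of Greif and He [3, Theorems 2.1–2.3], who study (2) for $\alpha>0$ under the name HSS(0). Both [2] and [3] obtain the bound from a similarity transformation and the spectral decomposition of $S$. To find the admissible parameters, both split the $\alpha$-axis at the point where the maximum in (3) passes from one extreme eigenvalue to the other, and examine the pieces separately.

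The proof below needs none of these steps. For the bound we use the classical identity behind the unitarity of the Cayley transform, together with the weighted norm used in [1]. For the admissible parameters we start from the same quadratic inequality as [3, (11)]. The main simplification is to rescale it so that $\alpha$ and the eigenvalue lie on opposite sides, which shows at once that only $\lambda_n$ matters.

The resulting criterion for $\delta(\alpha)<1$ is necessary and sufficient, so it covers every valid instance of (P) and (N). It also shows that (N) cannot be proved as printed: $\lambda_1$ must be replaced by $\lambda_n$.

Section 2 contains the theorem and its proof. Section 3 shows that the theorem is sharp and gives counterexamples to (N). Section 4 concludes.

## 2. CONVERGENCE ANALYSIS OF THE LHSS ITERATION

**Theorem 2.1**
Let $A\in\mathbb C^{n\times n}$ have positive-definite Hermitian part $H$, and let $\alpha\neq0$ be real. Then (2) is well defined, its iteration matrix is

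$$M(\alpha)=(\alpha I+S)^{-1}(\alpha I-H)H^{-1}(-S) \tag{4}$$

and $\rho(M(\alpha))\le\delta(\alpha)$. Moreover, $\delta(\alpha)<1$ if and only if

$$\sigma^2-\lambda_n^2<\frac{2\lambda_n\sigma^2}{\alpha} \tag{5}$$

and in that case $x^{(k)}\to x_*$ for every $x^{(0)}$. Explicitly, (5) means

1. $\alpha>0$ or $\alpha<c(\lambda_n)$, when $\sigma<\lambda_n$;
2. $\alpha>0$, when $\sigma=\lambda_n$;
3. $0<\alpha<c(\lambda_n)$, when $\sigma>\lambda_n$.

*Proof*
Since $\alpha$ is real and $\operatorname{Re}x^*Sx=0$, we have

$$\|(\alpha I+S)x\|^2=\alpha^2\|x\|^2+\|Sx\|^2 \tag{6}$$

Thus $\alpha I+S$ is non-singular, and $|||x|||=\|(\alpha I+S)x\|$ is a norm. Both half-steps of (2) fix $x_*$, so $x^{(k+1)}-x_*=M(\alpha)(x^{(k)}-x_*)$ with $M(\alpha)$ as in (4).

Let $\|x\|=1$ and $s=\|Sx\|\le\sigma$. Since $I-\alpha H^{-1}$ is Hermitian and $s/\sqrt{\alpha^2+s^2}$ increases with $s$,

$$\frac{|||M(\alpha)x|||}{|||x|||}=\frac{\|(I-\alpha H^{-1})Sx\|}{\sqrt{\alpha^2+s^2}}\le\frac{s}{\sqrt{\alpha^2+s^2}}\max_i\left|1-\frac\alpha{\lambda_i}\right|\le\delta(\alpha) \tag{7}$$

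Taking $x$ to be an eigenvector gives $\rho(M(\alpha))\le\delta(\alpha)$. Iterating (7) gives $x^{(k)}\to x_*$ when $\delta(\alpha)<1$.

By (3), $\delta(\alpha)<1$ means that $\sigma^2(1-\alpha/\lambda_i)^2<\alpha^2+\sigma^2$ for all $i$. Subtracting $\sigma^2$ and multiplying by $\lambda_i/\alpha^2>0$ turns this into

$$\frac{\sigma^2}{\lambda_i}-\lambda_i<\frac{2\sigma^2}{\alpha}\qquad\text{for all } i \tag{8}$$

The left side decreases as $\lambda_i$ increases. Hence (8) is equivalent to its case $i=n$, which is (5). Multiplying (5) by $\alpha$, with the inequality reversed when $\alpha<0$, gives the three listed ranges. $\square$

For $\alpha>0$ these ranges are exactly (P). In comparison with [3], the identity (6) replaces the similarity transformation and the diagonalization of $S$. The monotonicity in (8) replaces the computation of the switching point $2\lambda_1\lambda_n/(\lambda_1+\lambda_n)$, the arguments on its two sides, and its comparison with $c(\lambda_n)$.

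For $\alpha<0$ the maximum in (3) equals $1+|\alpha|/\lambda_n$, whereas the proof in [2] evaluates it at $\lambda_1$. Theorem 2.1 settles what remains of (N).

- If $\sigma=0$, or if $\sigma<\lambda_n=\lambda_1$, then $c(\lambda_1)=c(\lambda_n)$ and (N) is correct.
- If $0<\sigma<\lambda_n<\lambda_1$, then $c(\lambda_n)<c(\lambda_1)<0$, because $c(\lambda)=-2\sigma^2/(\lambda-\sigma^2/\lambda)$ is negative and increasing for $\lambda>\sigma$. The assertion $\delta(\alpha)<1$ is true for $\alpha<c(\lambda_n)$ and false for $c(\lambda_n)\le\alpha<c(\lambda_1)$.
- If $\lambda_n\le\sigma<\lambda_1$, then $\delta(\alpha)<1$ is false for every $\alpha<0$.

## 3. EXAMPLES

### 3.1. Spectral radius

The bound in Theorem 2.1 is attained. Take any Hermitian positive-definite $H$ and any $\sigma\ge0$, and let $A=H+\mathrm i\sigma I$. Then

$$M(\alpha)=\frac{\mathrm i\sigma}{\alpha+\mathrm i\sigma}\,(I-\alpha H^{-1}) \tag{9}$$

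so $\rho(M(\alpha))=\delta(\alpha)$ for every real $\alpha\ne0$. If (5) fails, then $M(\alpha)$ has an eigenvalue of modulus at least one, and an initial error along a corresponding eigenvector does not tend to zero. Therefore no weaker condition on $H$, $\sigma$ and $\alpha$ alone can guarantee convergence, although the iteration may converge outside (5) for a particular $S$.

### 3.2. Divergence for a negative parameter

Let $A=\operatorname{diag}(9,\lambda_2)+3\mathrm iI$ with $\lambda_2\in\{4,2\}$, and let $\alpha=-4$. Then $\sigma=3<\lambda_1=9$ and $\alpha<c(9)=-9/4$, so (N) holds. However, (9) gives $\rho(M(-4))=\frac35(1+4/\lambda_2)>1$.

Table I. Counterexamples to the negative ranges in [2, Theorem 2.2].

| $\lambda_2$ | Case in [2] | Negative range in [2] | Corrected negative range | $\rho(M(-4))$ |
|---|---|---|---|---|
| 4 | (i) | $\alpha<-9/4$ | $\alpha<-72/7$ | $6/5$ |
| 2 | (ii) | $\alpha<-9/4$ | empty | $9/5$ |

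With $b=0$ and $x^{(0)}=(0,1)^{\mathrm T}$, the iterates have norms $(6/5)^k$ and $(9/5)^k$, respectively, so the iteration itself diverges.

## 4. CONCLUSIONS

For positive-definite $H$ and real $\alpha\ne0$, the LHSS convergence theorem reduces to the estimate (7) and the scalar inequality (8). These prove the bound of [2] and all of its positive parameter ranges, and they correct its negative ranges. The single condition (5) is the weakest guarantee of convergence that depends only on $H$, $\|S\|$ and $\alpha$.
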